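# On the Existence of Contiguous Envy-Free Allocations for Binary Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible chores that lie on a line, when every bundle must be an interval. Tao, Wu, Yu and Zhou showed that, without this constraint, costs with marginals in $\{0,1\}$ admit an exactly envy-free (EF) allocation into $n$ bundles with at most $n-1$ chores unallocated. We show that the same optimal bound holds for contiguous allocations: it suffices to skip at most one chore between consecutive bundles. The bound persists when arbitrarily many agents are to be split into $n$ groups of prescribed sizes, when one of $n$ agents does not reveal her costs, and for goods with binary marginals. These results are existential; without contiguity we give a polynomial-time algorithm.

With one agent per bundle, we extend the contiguous bound to marginals in $\{-1,0,1\}$, provided that all costs are nonnegative, all costs are nonpositive, or $n$ is a prime power. Up to scaling, no other set of marginals containing $0$ is possible. Two nonzero marginals of different absolute values can force $\Omega(m)$ unallocated items for every fixed $n\ge2$, and marginals in $\{-1,0,1\}$ can do so for three groups.

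## 1 Introduction

A central goal in *fair division* is *envy-freeness* (EF): no agent should prefer another bundle to her own. With indivisible items this may be impossible, and the usual response is to weaken the requirement. For example, *envy-freeness up to one item* (EF1) tolerates envy that would disappear if one item were removed.

For chores with *binary marginals*, where adding a chore to a bundle raises its cost by $0$ or $1$, no weakening is needed if a few chores can be set aside. Tao, Wu, Yu and Zhou [23, Theorem 5.1] proved that $n$ agents with such costs have an EF allocation that leaves at most $n-1$ chores unallocated. Their algorithm repeatedly hands an unallocated chore to whichever bundle can absorb it, so it has no control over the shape of the bundles.

Shape matters when the chores are shifts in a day or houses along a street, and each agent should receive one uninterrupted stretch. For such *contiguous* allocations, the known general guarantees are approximate: EF1 for goods [13] and for chores [22]. They cannot simply be made exact by deleting the offending items. Deleting a chore makes its bundle more attractive to the other agents and can create new envy. Indeed, we will see that additive costs in $\{0,1,2\}$ can force a constant fraction of the chores to be discarded.

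A contiguous allocation into $n$ bundles has $n-1$ cuts, which is also the number of chores that Tao et al. set aside. This suggests our question.

> *Can the $n-1$ unallocated chores be placed at the cuts, so that the allocation is both contiguous and exactly envy-free?*

### 1.1 Our results

We answer the question affirmatively, in a form in which the number of agents need not equal the number $n$ of bundles. Apart from the conditions on the marginals and signs stated below, the cost functions are arbitrary.

**Result 1** (Theorem 3.1, Corollary 3.2). If all marginal costs lie in $\{0,1\}$, or all lie in $\{0,-1\}$, there is a contiguous EF allocation that skips at most one item between consecutive bundles and no other item. The same holds when any number of agents are to be split into $n$ groups of prescribed sizes. It also holds when one of $n$ agents has unknown, arbitrary costs and chooses first.

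The bound $n-1$ is optimal. To our knowledge, no bound independent of $m$ was known for contiguous EF allocations in this setting, even for additive binary costs. The proof finds an envy-free fractional division that is already integral. The reason is that an interval has two ends, and a $0/1$ matrix with two columns is totally unimodular.

A different argument handles non-monotone costs, such as the absolute difference between the numbers of items of two kinds.

**Result 2** (Theorem 4.1). Suppose that $n$ agents have marginal costs in $\{-1,0,1\}$. If all costs are nonnegative, all costs are nonpositive, or $n$ is a prime power, there is a contiguous EF allocation with at most $n-1$ unallocated items.

We do not settle the case of arbitrary signs when $n$ is not a prime power. We show that it is equivalent to the corresponding question for a divisible cake (Proposition 4.4). The restrictions on the marginals in Results 1 and 2 are necessary.

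**Result 3** (Theorem 5.1, Corollary 5.3). Let $D\ni0$ be the set of permitted marginals. Contiguous EF allocations with $o(m)$ unallocated items are guaranteed for groups, for every fixed number of groups, if and only if $D\subseteq\{0,\alpha\}$ for some real $\alpha$. For a prime-power number of individual agents, they are guaranteed if and only if $D\subseteq\{-\alpha,0,\alpha\}$ for some $\alpha$.

Our contiguous results rest on fixed-point theorems and do not give polynomial-time algorithms. Without contiguity, the remaining guarantees of Result 1 can be achieved efficiently.

**Result 4** (Theorem 6.1). For marginals in $\{0,1\}$, or in $\{0,-1\}$, the group and unknown-agent guarantees can be met in polynomial time with at most $n-1$ unallocated items, if bundles need not be intervals.

| Marginals | One agent per bundle | Groups, or one unknown agent |
|---|---|---|
| $\{0,1\}$ or $\{0,-1\}$ | $n-1$ | $n-1$ |
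| $\{-1,0,1\}$ | $n-1$, under the conditions of Result 2 | $\Omega(m)$ for $n=3$ |
| $\{0,\alpha,\beta\}$ with $0<\lvert\beta\rvert<\lvert\alpha\rvert$ | $\Omega(m)$ for fixed $n\ge2$ | $\Omega(m)$ for fixed $n\ge2$ |

*Table 1: Worst-case number of unallocated items in a contiguous EF allocation.*

### 1.2 Other Related Work

Leaving items unallocated is a well-studied route to approximate fairness [8]. Bredereck et al. [7] study the complexity of finding efficient EF partial allocations. For binary chores, recent work considers subsidies [18] and efficiency [16]. None of these papers imposes contiguity.

Contiguous EF divisions of a divisible cake were established by Stromquist [20] and Woodall [24]; see Su [21] for a proof by Sperner's lemma that also covers chores. There are versions for a secretive agent, for an extra agent, and for groups [2, 17, 19, 24]. Avvakumov and Karasev [3] allow agents to prefer either empty or nonempty pieces when $n$ is a prime power.

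For indivisible goods on a path, Bilò et al. [5] proved envy-freeness up to two goods. We borrow from them the device of knives that move in half-steps and hide the item beneath them. Igarashi [13] obtained EF1, including secretive and extra-agent versions. Gölz et al. [12] extended EF1 to groups, and Sun and Li [22] proved it for chores. For non-monotone valuations, contiguous allocations that are envy-free up to one good and one chore exist when the valuations are nonnegative or nonpositive [6], or when $n$ is a prime power [10]. All these results give complete allocations with approximate fairness. For binary marginals, Result 1 implies contiguous EF1 (Remark 3.6).

On the computational side, deciding whether a complete contiguous EF allocation exists is NP-hard for binary additive goods [11]. Computing a contiguous EF1 allocation is PPAD-complete for additive goods and for additive chores [14]. Finally, our use of unimodularity is in the spirit of existence theorems for competitive equilibria with indivisible goods [4, 9].

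## 2 Preliminaries

The items $M=\{1,\dots,m\}$, $m\ge1$, lie on a line in this order. They are to be divided into $n\ge2$ bundles for a finite set $N$ of agents. We write $[n]=\{1,\dots,n\}$.

**Cost Functions.** Agent $i$ has a cost function $c_i:2^M\to\mathbb R$ with $c_i(\emptyset)=0$. Its *marginals* are the numbers $c_i(e\mid S)=c_i(S\cup\{e\})-c_i(S)$ for $e\notin S$. An instance is *binary* if there is a sign $\sigma\in\{1,-1\}$ such that all marginals of all agents lie in $\{0,\sigma\}$. The items are chores if $\sigma=1$ and goods if $\sigma=-1$. An instance has *unit marginals* if all marginals lie in $\{-1,0,1\}$.

**Contiguity.** For integers $p,q$, let $\langle p,q\rangle=\{e\in M:p<e\le q\}$. An *allocation* is a tuple $\mathbf X=(X_1,\dots,X_n)$ of disjoint bundles, which need not cover $M$. It is *contiguous* if every bundle is a possibly empty interval. It is a *division* if $X_j=\langle p_j,q_j\rangle$ for integers satisfying
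$$p_1=0,\qquad q_n=m,\qquad p_j\le q_j\ \ (j\le n),\qquad p_{j+1}-q_j\in\{0,1\}\ \ (j<n).$$
A division is contiguous and leaves at most $n-1$ items unallocated.

**Fairness.** A bundle is a *favorite* of agent $i$ if it minimizes $c_i$ among $X_1,\dots,X_n$. When $|N|=n$, the allocation is EF if the agents can be matched to distinct favorite bundles.

The following standard formulation covers all our variants (compare [2, 17]). A *profile* is a pair of positive vectors $a\in\mathbb R^N$ and $b\in\mathbb R^n$ with equal sums. A *plan* is a nonnegative $N\times[n]$ matrix with row sums $a$ and column sums $b$. A real matrix $G$ *clears* $(a,b)$ if some plan $W$ satisfies
$$W_{ij}>0\ \Longrightarrow\ G_{ij}=\min_kG_{ik}.$$
An allocation is *$(a,b)$-EF* if the matrix $(c_i(X_j))$ clears $(a,b)$.

We say that column $j$ of $G$ is *demanded* if $G_{ij}=\min_kG_{ik}$ for some $i$. If $G$ clears a profile, every column is demanded. Clearing is also preserved under limits of $G$ and of the profile, since plans have convergent subsequences.

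### 2.1 Knives and Fixed Points

We think of item $e$ as occupying $[2e-2,2e]$. A knife at $x\in\mathbb R$ ends one bundle at $r(x)$ and starts the next at $\ell(x)$, where for every integer $k$,
$$(r(x),\ell(x))=\begin{cases}(k,\ x-k)&\text{if }2k\le x\le 2k+1,\\ (x-k-1,\ k+1)&\text{if }2k+1\le x\le 2k+2.\end{cases}$$
Thus a knife moving to the right first withdraws an item from the right bundle and only then gives it to the left bundle. Both functions are continuous and nondecreasing, and they take integer values at integers. Directly from the definition,
$$0\le \ell(x)-r(x)\le1,\qquad \lceil r(x)\rceil\le\lfloor \ell(x)\rfloor,\qquad r(x-1)=\ell(x)-1.\tag{1}$$

We use the following form of the classical existence theorem for divisible resources. A proof is included in Appendix A.

**Lemma 2.1.** *Let $\Delta$ be an $(n-1)$-simplex, and let $t_1,\dots,t_n$ be its barycentric coordinates multiplied by a common positive constant. Let $G:\Delta\to\mathbb R^{N\times[n]}$ be continuous. Suppose that one of the following holds.*

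- *$(+)$ At every boundary point $x$, some column $k$ with $t_k(x)>0$ is not demanded in $G(x)$.*
- *$(-)$ At every boundary point $x$, no column $j$ with $t_j(x)=0$ is demanded in $G(x)$.*

*Then for every profile $(a,b)$ there is $x\in\Delta$ such that $G(x)$ clears $(a,b)$.*

## 3 Contiguous EF Allocations Exist for Binary Chores

In this section we prove our main result.

**Theorem 3.1.** *For every binary instance and every profile $(a,b)$, there is an $(a,b)$-EF division.*

**Corollary 3.2.** *Every binary instance has a division with the following property, in each of three settings.*

1. *(Groups.) Given positive integers $n_1,\dots,n_n$ with sum $|N|$, every agent can be assigned to a favorite bundle so that bundle $j$ has exactly $n_j$ agents. In particular, if $|N|=n$, the division is EF.*
2. *(Secretive agent.) If $|N|=n-1$, then whichever bundle an outside agent takes, the agents in $N$ can be matched to favorite bundles among the others.*
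3. *(Extra agent.) If $|N|=n+1$, then whichever agent leaves, the others can be matched to distinct favorite bundles.*

*Proof.* For 1, take $a_i=1$ and $b_j=n_j$. The plans supported on favorites form a nonempty transportation polytope, which has an integral vertex.

For 2, take $a_i=n$ and $b_j=n-1$. Any $k\ge1$ agents have total weight $kn>k(n-1)$, so together they have at least $k+1$ favorites. Hall's condition therefore survives the removal of any bundle.

For 3, take $a_i=n$ and $b_j=n+1$, and argue in the same way with agents and bundles exchanged. ∎

To prove Theorem 3.1, we extend the costs piecewise linearly to fractional knife positions and apply Lemma 2.1 to a slightly perturbed instance. The solution satisfies a linear system of ties indexed by a spanning tree. We show that this system is unimodular, so the solution tends to an integer point as the perturbation vanishes.

If $m<n-1$, the division with $p_j=q_j=\min\{j-1,m\}$ has only empty bundles and proves the theorem. We assume from now on that $m\ge n-1$.

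**The extension.** For $(p,q)\in\mathbb Z^2$, define
$$C_i(p,q)=c_i(\langle p,q\rangle)+\sigma\min\{0,q-p\}.$$
The second term will keep solutions away from the boundary. Increasing $q$ by one, or decreasing $p$ by one, changes $C_i$ by $0$ or $\sigma$. Indeed, if $q\ge p$ the change is zero or a marginal of $c_i$, and if $q<p$ it is $\sigma$.

The lines $p\in\mathbb Z$, $q\in\mathbb Z$ and $q-p\in\mathbb Z$ cut the plane into triangles. We extend $C_i$ affinely to each triangle. Each triangle has a horizontal and a vertical side of length one, so on it
$$C_i(p,q)=\gamma-wp+w'q\qquad\text{for some }\gamma\in\mathbb Z\text{ and }w,w'\in\{0,\sigma\}.\tag{2}$$
No triangle crosses the line $p=q$. Hence
$$C_i(p,q)=\sigma(q-p)\ \text{ if }q\le p,\qquad \sigma C_i(p,q)\ge0\ \text{ if }q\ge p.\tag{3}$$

For knife positions $x=(x_1,\dots,x_{n-1})$, put $x_0=0$ and $x_n=2m$, and define
$$p_j(x)=\ell(x_{j-1}),\qquad q_j(x)=r(x_j),\qquad F_{ij}(x)=C_i\big(p_j(x),q_j(x)\big).$$
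We allow adjacent knives to cross by up to one unit. That is, we work on the simplex
$$\Delta=\{x:\ t_j(x)\ge0\text{ for all }j\in[n]\},\qquad t_j(x)=x_j-x_{j-1}+1.$$

**Lemma 3.3.** *The map $F$ has the following properties.*

1. *If $t_j(x)=0$, then $F_{ij}(x)=-\sigma$ for all $i$.*
2. *For every $x\in\Delta$ there is $k$ with $t_k(x)>0$ and $\sigma F_{ik}(x)\ge0$ for all $i$.*
3. *$\Delta$ is covered by finitely many sets, called cells, with the following property. For each cell, $[n-1]$ can be partitioned into sets $K_j\subseteq\{j-1,j\}$, $j\in[n]$, such that on the cell*
$$F_{ij}(x)=\gamma_{ij}+\sum_{k\in K_j}g_{ijk}\,x_k .$$
*Here $\gamma_{ij}\in\mathbb Z$, and $g_{ijk}\in\{0,\sigma\}$ if $k=j$, while $g_{ijk}\in\{0,-\sigma\}$ if $k=j-1$.*

*Proof.* If $t_j(x)=0$, then $q_j(x)=p_j(x)-1$ by (1), and Property 1 follows from (3).

Again by (1),
$$\sum_{j=1}^n\big(q_j(x)-p_j(x)\big)=m-\sum_{k=1}^{n-1}\big(\ell(x_k)-r(x_k)\big)\ge m-(n-1)\ge0 .$$
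So some $k$ has $q_k(x)\ge p_k(x)$. For this $k$ we have $t_k(x)>0$ by the previous paragraph, and (3) gives Property 2.

For Property 3, a cell is specified by an interval $[z_k,z_k+1]$ with $z_k\in\mathbb Z$ for each $x_k$, and a closed triangle for each point $(p_j(x),q_j(x))$. Finitely many cells cover the compact set $\Delta$. If $z_k$ is odd, then $q_k$ is $x_k$ minus an integer and $p_{k+1}$ is an integer constant; we put $k$ in $K_k$. If $z_k$ is even, then $p_{k+1}$ is $x_k$ minus an integer and $q_k$ is an integer constant; we put $k$ in $K_{k+1}$. Substituting into (2) gives the formula. ∎

Thus, within a cell, every knife affects only one bundle, and every bundle is affected by at most two knives. The next lemma exploits this. Recall that a matrix is *totally unimodular* if all its minors lie in $\{-1,0,1\}$.

**Lemma 3.4.** *Let $A$ be a square matrix whose rows are indexed by the edges of a tree $T$. Suppose its columns are partitioned into possibly empty classes $K_v$, one for each vertex $v$, such that*

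- *the columns in $K_v$ vanish on all edges not incident to $v$, and*
- *the columns in $K_v$ form a totally unimodular matrix.*

*Then $\det A\in\{-1,0,1\}$.*

*Proof.* Laplace expansion along the classes gives
$$\det A=\sum_{(R_v)}\pm\prod_v\det A[R_v,K_v],$$
where the sum is over all partitions of the edges into sets $R_v$ with $|R_v|=|K_v|$. Every term lies in $\{-1,0,1\}$. In a nonzero term, every edge is assigned to one of its two endpoints.

Suppose there are two nonzero terms. The edges that they assign differently form a nonempty forest, which has a leaf $v$. The two sets $R_v$ then differ in exactly one edge, although both have size $|K_v|$. This is impossible, so at most one term is nonzero. ∎

Call a profile *generic* if $\sum_{i\in I}a_i=\sum_{j\in J}b_j$ holds only for $(I,J)=(\emptyset,\emptyset)$ and $(I,J)=(N,[n])$. The support of a plan is a bipartite graph on the agents and bundles, and each of its components satisfies such an equation. So for a generic profile, the support of every plan is connected.

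**Lemma 3.5.** *For every generic profile $(a,b)$, there is an integer point $x^*\in\Delta$ such that $F(x^*)$ clears $(a,b)$.*

*Proof.* Choose numbers $\delta_{ij}\in(-\frac12,\frac12)$ that, together with $1$, are linearly independent over $\mathbb Q$. For each positive integer $s$, let $G^s(x)=F(x)+\delta/s$.

We first check that Lemma 2.1 applies. Suppose that $t_j(x)=0$, and take $k$ as in Property 2 of Lemma 3.3. If $\sigma=1$, then $G^s_{ij}(x)<-\frac12<G^s_{ik}(x)$ for all $i$, so $k$ is not demanded and $(+)$ holds. If $\sigma=-1$, then $G^s_{ij}(x)>\frac12>G^s_{ik}(x)$ for all $i$, so $j$ is not demanded and $(-)$ holds.

We obtain a point $x^s$ at which $G^s$ clears $(a,b)$, say with the plan $W^s$. The support of $W^s$ contains a spanning tree on the agents and bundles. By passing to a subsequence, we may assume that this tree is always the same tree $T$, and that all $x^s$ lie in the same cell.

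Put $\lambda^s_i=\min_jG^s_{ij}(x^s)$. Then $(x^s,\lambda^s)$ solves the system
$$\sum_{k\in K_j}g_{ijk}\,x_k-\lambda_i=-\gamma_{ij}-\frac{\delta_{ij}}s\qquad\text{for all }(i,j)\in T.\tag{4}$$
There are $|N|+n-1$ equations and equally many unknowns. Write the system as $A(x,\lambda)=-\gamma-\delta_T/s$, where the integer matrix $A$ and the integer vector $\gamma$ do not depend on $s$.

The matrix $A$ is nonsingular. Otherwise, some nonzero integer vector $u$ satisfies $u^\top A=0$. Since (4) has a solution, this gives $u^\top\delta_T=-s\,u^\top\gamma\in\mathbb Z$, contrary to the choice of $\delta$.

Next we apply Lemma 3.4. The class of agent $i$ is the single column of $\lambda_i$, whose entries lie in $\{0,-1\}$. The class of bundle $j$ consists of the columns of $x_k$ for $k\in K_j$. There are at most two of them, and each is a $0/1$ vector up to sign. Every $2\times2$ matrix with entries in $\{0,1\}$ has determinant in $\{-1,0,1\}$, so this class is totally unimodular.

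Therefore $\det A=\pm1$, and $A^{-1}$ is an integer matrix. It follows that
$$(x^s,\lambda^s)=-A^{-1}\gamma-\tfrac1sA^{-1}\delta_T$$
converges to the integer vector $-A^{-1}\gamma$. Let $x^*=\lim x^s$. Since $G^s(x^s)\to F(x^*)$, the matrix $F(x^*)$ clears $(a,b)$. ∎

It remains to read off a division.

*Proof of Theorem 3.1.* First let $(a,b)$ be generic, and take $x^*$ from Lemma 3.5. The numbers $p_j=p_j(x^*)$ and $q_j=q_j(x^*)$ are integers. They satisfy $p_1=0$, $q_n=m$, and $p_{j+1}-q_j\in\{0,1\}$ by (1).

Suppose that $q_j<p_j$ for some $j$, and take $k$ as in Property 2 of Lemma 3.3. By (3), we have $\sigma F_{ij}(x^*)<0\le\sigma F_{ik}(x^*)$ for all $i$. So column $k$ is not demanded if $\sigma=1$, and column $j$ is not demanded if $\sigma=-1$. Both are impossible, because $F(x^*)$ clears a profile.

Hence $p_j\le q_j$ for all $j$, and the bundles $X_j=\langle p_j,q_j\rangle$ form a division. Moreover, $F_{ij}(x^*)=c_i(X_j)$, so this division is $(a,b)$-EF.

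The non-generic profiles lie in finitely many proper hyperplanes of the space of profiles. So every profile is a limit of generic ones. There are finitely many divisions, so one division works along a subsequence, and it then works for the limit. ∎

**Remark 3.6.** The bound $n-1$ is optimal, even without contiguity. If $c_i(S)=\sigma|S|$ for all $i$ and $m\equiv n-1\pmod n$, then all bundles must have the same size, so at least $n-1$ items remain.

The theorem also yields complete contiguous EF1 allocations: append each skipped item to the bundle on its left. Every bundle gains at most one item, at its right end. By monotonicity, any envy disappears on removing the appended item from the agent's own bundle (for chores) or from the envied bundle (for goods).

## 4 General Cost Functions with Unit Marginals

When marginals have both signs, the two ends of a bundle can produce a determinant $\pm2$, and Theorem 3.1 becomes false (Section 5). However, if every bundle has a single owner, we can let her decide how its ends are rounded.

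**Theorem 4.1.** *Consider $n$ agents with unit marginals. Suppose that all costs are nonnegative, all costs are nonpositive, or $n$ is a prime power. Then there is a contiguous EF allocation with at most $n-1$ unallocated items.*

We reduce the theorem to its divisible counterpart. A *cake instance* consists of continuous functions $f_1,\dots,f_n$ on $\{(s,t):0\le s\le t\le L\}$ with $f_i(s,s)=0$. An *EF cut* consists of points $0=x_0\le\dots\le x_n=L$ and a permutation $\pi$ of $[n]$ such that
$$f_i(x_{\pi(i)-1},x_{\pi(i)})\le f_i(x_{j-1},x_j)\qquad\text{for all }i,j.$$

**Lemma 4.2** ([3, 20, 21, 24])**.** *A cake instance has an EF cut if all $f_i$ are nonnegative, all $f_i$ are nonpositive, or $n$ is a prime power.*

Appendix A explains how this statement follows from Lemma 2.1 and [3].

We treat a fractional interval as a small menu of integral intervals. For $v=(p,q)\in\mathbb Z^2$, write $B_i(v)=c_i(\langle p,q\rangle)$. Then $|B_i|\le m$, and the values of $B_i$ at adjacent lattice points differ by at most $1$. For $y\in\mathbb R^2$, using the Euclidean norm, define
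$$V(y)=\{v\in\mathbb Z^2:\|v-y\|\le0.9\},\qquad u_i(y)=\min_{v\in V(y)}B_i(v).$$
The menu $V(y)$ is nonempty, because $0.9>1/\sqrt2$. The function $u_i$ is discontinuous, but it is the ceiling of a continuous function.

**Lemma 4.3.** *The function*
$$\varphi_i(y)=\min_{v\in\mathbb Z^2}\Big(B_i(v)+20m\cdot\max\{0,\ \|v-y\|-0.9\}\Big)$$
*is continuous and satisfies $\lceil\varphi_i\rceil=u_i$. Moreover, $\varphi_i(\ell(x),r(x))=0$ for every $x$.*

*Proof.* The minimum is attained, since the terms tend to infinity with $\|v\|$. Every term is $20m$-Lipschitz in $y$, so $\varphi_i$ is continuous. The terms with $v\in V(y)$ show that $\varphi_i(y)\le u_i(y)$. We check that every term exceeds $u_i(y)-1$.

- If $v\in V(y)$, the term is at least $u_i(y)$.
- If $\|v-y\|\ge1$, the term is at least $-m+2m=m\ge u_i(y)$.
- Suppose $0.9<\|v-y\|<1$. One coordinate of $v-y$ has absolute value in $(\frac12,1)$, and the other has absolute value below $1/\sqrt2$. Move $v$ one step towards $y$ in the former coordinate. The resulting point $v'$ satisfies $\|v'-y\|^2<\frac14+\frac12<0.81$, so $v'\in V(y)$. Hence $B_i(v)\ge B_i(v')-1\ge u_i(y)-1$, and the penalty is strictly positive.

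Thus $u_i-1<\varphi_i\le u_i$, which proves $\lceil\varphi_i\rceil=u_i$.

Now let $y=(\ell(x),r(x))$. If $v=(p,q)$ satisfies $\|v-y\|<1$, then $q\le\lceil r(x)\rceil\le\lfloor\ell(x)\rfloor\le p$ by (1), so $B_i(v)=0$. All other terms are at least $m$. Since $V(y)$ is nonempty, $\varphi_i(y)=0$. ∎

*Proof of Theorem 4.1.* Define $f_i(s,t)=\varphi_i(\ell(s),r(t))$ for $0\le s\le t\le2m$. By Lemma 4.3, this is a cake instance. If $c_i\ge0$, then $\varphi_i\ge0$ by its definition. If $c_i\le0$, then $\varphi_i\le u_i\le0$. So Lemma 4.2 gives an EF cut $(x,\pi)$.

Let $y_j=(\ell(x_{j-1}),r(x_j))$. For each $j$, the agent $i=\pi^{-1}(j)$ chooses a point $(p_j,q_j)\in V(y_j)$ that minimizes $B_i$. Put $X_j=\langle p_j,q_j\rangle$. For all $i$ and $j$,
$$c_i(X_{\pi(i)})=u_i(y_{\pi(i)})=\lceil\varphi_i(y_{\pi(i)})\rceil\le\lceil\varphi_i(y_j)\rceil=u_i(y_j)\le c_i(X_j).$$
So no agent envies another.

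The numbers $p_j$ and $q_j$ are obtained by rounding $\ell(x_{j-1})$ and $r(x_j)$ up or down. For $j<k$, (1) gives
$$q_j\le\lceil r(x_j)\rceil\le\lfloor\ell(x_j)\rfloor\le\lfloor\ell(x_{k-1})\rfloor\le p_k,$$
so the bundles are disjoint.

Finally, suppose that no knife lies in the open interval $(2e-2,2e)$. Then some $j$ has $x_{j-1}\le2e-2$ and $x_j\ge2e$. Hence $p_j\le e-1$ and $q_j\ge e$, so $e\in X_j$. As there are $n-1$ knives, at most $n-1$ items are unallocated. ∎

The reduction loses nothing. The next statement is proved in Appendix B.

**Proposition 4.4.** *For each $n$, the following are equivalent.*

1. *Every cake instance with $n$ agents has an EF cut.*
2. *Every instance with $n$ agents and unit marginals has a contiguous EF allocation with at most $n-1$ unallocated items.*

## 5 Non-existence for Other Marginals

We now show that neither theorem extends to other sets of marginals containing $0$, even for additive costs.

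**Theorem 5.1.** *Let $L\ge1$ be an integer.*

1. *Let $n\ge2$ and $0<|\beta|<|\alpha|$. There is an additive cost function on $m=n+(n+1)L$ items, with item costs in $\{0,\alpha,\beta\}$, such that any $n$ disjoint intervals of equal cost leave at least $L$ items unallocated.*
2. *There are two additive cost functions on $m=8+9L$ items, with item costs in $\{-1,0,1\}$, with the following property. Suppose that three agents have each function, and the six agents are to be split into three pairs. Then every contiguous EF allocation leaves at least $L$ items unallocated. The same holds for one agent with each function and a secretive third agent.*

For identical agents, each of our fairness notions requires all bundles to have equal cost, so Part 1 applies to all of them.

To *pad* an additive instance, insert a block of $L$ items of cost zero to everyone before the first item, after the last item, and between every two consecutive items.

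**Lemma 5.2.** *Suppose that a contiguous allocation of the padded instance leaves fewer than $L$ items unallocated. Then, after reordering its bundles and deleting the inserted items, it becomes a division of the original instance.*

*Proof.* Every block meets some bundle. List the nonempty bundles from left to right. Let $p_j$ be the number of original items before the $j$-th bundle, and let $q_j-p_j$ be the number of original items in it. The first and last listed bundles meet the first and last blocks. So $p_1=0$, and the last $q_j$ equals the number of original items.

A gap between consecutive bundles contains at most one original item, since otherwise it would contain a whole block. Hence $p_{j+1}-q_j\in\{0,1\}$. Place the empty bundles at the right end. ∎

*Proof of Theorem 5.1.* Deleting inserted items changes no cost. By Lemma 5.2, it suffices to give instances with $n$ items and with $8$ items that have no suitable division.

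**Part 1.** Take $n$ items with costs $\beta,\alpha,\dots,\alpha$, and suppose that all bundles of a division have equal cost. A bundle containing item $1$ has cost outside $\alpha\mathbb Z$, whereas every other bundle has cost in $\alpha\mathbb Z$. So item $1$ is unallocated, and $X_1$ is empty. All bundles then have cost $0$ and are therefore empty. This leaves $n$ items unallocated, a contradiction.

**Part 2.** Take eight items. The first cost function is $|S|$. The second is the additive function $w$ with item costs
$$(1,\ 1,\ -1,\ 1,\ 1,\ 1,\ 0,\ 0).$$
In both the group and the secretive setting, each function must have at least two favorite bundles, and every bundle must be a favorite of at least one function. Suppose that a division has these properties. Its two smallest bundles have the same size $s\le2$.

If all three bundles have size $s$, then $s=2$ and the division is $\{1,2\},\{4,5\},\{7,8\}$. The $w$-costs are $(2,2,0)$, so $w$ has only one favorite.

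Otherwise there is a unique largest bundle $Y$. It must be one of at least two favorites of $w$. We distinguish three cases.

- **$Y\ne X_3$.** Then $X_3\subseteq\{7,8\}$ and $w(X_3)=0$. Either $Y$ is a nonempty prefix, or $Y=X_2$ contains items $4$ and $5$. In both cases $w(Y)\ge1$, so $Y$ is not a favorite.
- **$Y=X_3$ and $s\le1$.** Then $Y$ is a suffix that contains item $5$. So $w(Y)\ge2>w(X_1)$, and $Y$ is not a favorite.
- **$Y=X_3$ and $s=2$.** Then $X_1=\{1,2\}$, and $(X_2,X_3)$ is one of
$$(\{3,4\},\{5,6,7,8\}),\qquad(\{3,4\},\{6,7,8\}),\qquad(\{4,5\},\{6,7,8\}).$$
The $w$-costs are $(2,0,2)$, $(2,0,1)$ and $(2,2,1)$, respectively. Each time, $w$ has only one favorite.

All cases are contradictory. ∎

**Corollary 5.3.** *Let $D\subseteq\mathbb R$ contain $0$, and consider instances with all marginals in $D$.*

1. *If $D\subseteq\{0,\alpha\}$ for some real $\alpha$, then $n-1$ unallocated items suffice for a contiguous EF allocation to any $n$ groups of prescribed sizes. Otherwise, $\Omega(m)$ items can be necessary for three groups.*
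2. *Let $n$ be a fixed prime power. If $D\subseteq\{-\alpha,0,\alpha\}$ for some $\alpha$, then $n-1$ unallocated items suffice for a contiguous EF allocation to $n$ agents. Otherwise, $\Omega(m)$ items can be necessary.*

*Proof.* After scaling, the positive statements are Corollary 3.2 and Theorem 4.1. Two distinct nonzero elements of $D$ either have different absolute values or are opposite. Theorem 5.1 covers these two cases. ∎

## 6 Computation without Contiguity

If bundles need not be intervals, no fixed-point argument is required for binary instances.

**Theorem 6.1.** *Given value oracles for a binary instance and an integral profile $(a,b)$, one can compute in polynomial time an $(a,b)$-EF allocation with at most $n-1$ unallocated items.*

The three guarantees of Corollary 3.2 follow as before. Like the algorithm of Tao et al. [23], ours maintains exact envy-freeness and works with the graph of ties. We select the bundles that grow by linear programming duality, in the manner of the perturbation lemma of Alkan, Demange and Gale [1].

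> **Algorithm 1: Finding an $(a,b)$-EF allocation for binary marginals**
>
> Start with $n$ empty bundles. While at least $n$ items are unallocated:
>
> 1. Choose distinct unallocated items $e_1,\dots,e_n$. Let $E$ be the set of pairs $(i,j)$ such that $X_j$ is a favorite of $i$, and put $d_{ij}=c_i(e_j\mid X_j)$.
> 2. Find a plan $W$ supported on $E$ that minimizes $\sum d_{ij}W_{ij}$. Also find integers $\mu_i,\nu_j$ such that $\mu_i+\nu_j\le d_{ij}$ on $E$, with equality whenever $W_{ij}>0$.
> 3. Let $J$ be the set of indices $j$ that minimize $\sigma\nu_j$. Add $e_j$ to $X_j$ for every $j\in J$.

*Proof of Theorem 6.1.* The empty allocation is $(a,b)$-EF. Suppose that the allocation is $(a,b)$-EF at the start of an iteration. Then Step 2 is a feasible transportation problem with integer costs. It has integral optimal dual variables $\mu,\nu$ and can be solved in polynomial time.

After adding a constant to $\mu$ and subtracting it from $\nu$, we may assume that $\nu_j=0$ on $J$ and $\sigma\nu_j\ge1$ outside $J$. We show that $W$ is still supported on favorites after Step 3. Let $W_{ij}>0$, and let $k$ be any other bundle.

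If $(i,k)\notin E$, then $c_i(X_k)\ge c_i(X_j)+1$ before the update. Both costs change by $0$ or $\sigma$, so no envy arises.

If $(i,k)\in E$, the two costs are equal before the update, and
$$d_{ij}-\nu_j=\mu_i\le d_{ik}-\nu_k.\tag{5}$$

- For $\sigma=1$, envy can arise only if $j\in J$ and $d_{ij}=1$. Then (5) forces $d_{ik}=1$ and $\nu_k=0$, so both costs rise by one.
- For $\sigma=-1$, envy can arise only if $k\in J$ and $d_{ik}=-1$. Then (5) forces $d_{ij}=-1$ and $\nu_j=0$, so both costs fall by one.

Hence the allocation remains $(a,b)$-EF. Since $J$ is nonempty, there are at most $m$ iterations. ∎

## Appendix A: Proofs of the Continuous Lemmas

**Proof of Lemma 2.1.** Put $\tau=1$ under $(+)$ and $\tau=-1$ under $(-)$. Let $\mathcal W$ be the polytope of nonnegative matrices with row sums $a$. For $W\in\mathcal W$, put $\eta_j(W)=\sum_iW_{ij}-b_j$. These numbers sum to zero.

Map $(x,W)\in\Delta\times\mathcal W$ to the set of all $(x',W')\in\Delta\times\mathcal W$ such that

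- $x'$ maximizes $\tau\sum_jt_j(x')\eta_j(W)$, and
- $W'$ is supported on the row minima of $G(x)$.

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem [15], it has a fixed point $(x,W)$. It suffices to show that $\eta=\eta(W)$ is zero.

Suppose not. Then $\max_k\tau\eta_k>0$, and some $j$ has $\tau\eta_j<0$. Every $k$ with $t_k(x)>0$ attains the maximum. In particular $t_j(x)=0$, so $x$ is a boundary point.

If $\tau=1$, every $k$ with $t_k(x)>0$ has a positive column sum in $W$ and is demanded, contradicting $(+)$. If $\tau=-1$, then $\eta_j>0$, so $j$ is demanded, contradicting $(-)$. ∎

**Proof of Lemma 4.2.** Work on the simplex of cuts, with $t_j=x_j-x_{j-1}$.

If all $f_i\ge0$, then $G_{ij}=f_i(x_{j-1},x_j)+\varepsilon t_j$ satisfies $(+)$ for every $\varepsilon>0$. If all $f_i\le0$, then $G_{ij}=f_i(x_{j-1},x_j)-\varepsilon t_j$ satisfies $(-)$. Apply Lemma 2.1 with all weights equal to $1$, and let $\varepsilon\to0$ along a convergent subsequence. The limiting plan is doubly stochastic, so its support contains a permutation. This gives an EF cut.

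For prime powers we use Avvakumov and Karasev [3, Theorem 4.1, with the reduction in Section 4.1]. In their setting, each of $n$ agents prefers at least one of the $n$ pieces in every cut of a segment, and that piece may be empty. The preference sets are closed. They are also unchanged when the empty pieces are relocated or permuted. The theorem states that, if $n$ is a prime power, some cut admits a matching of the agents to distinct preferred pieces.

Let agent $i$ prefer the pieces that minimize $f_i$. These preferences are closed because $f_i$ is continuous. They are invariant as required because $f_i$ depends only on the piece and vanishes on all empty pieces. ∎

## Appendix B: Missing Proof in Section 4

**Proof of Proposition 4.4.** The proof of Theorem 4.1 shows that 1 implies 2.

Conversely, assume 2 and consider a cake instance, with $L=1$. For measurable $S,S'\subseteq[0,1]$, let $d(S,S')$ be the measure of their symmetric difference. Each $f_i$ is a continuous function on the compact space of intervals under $d$, in which all empty pieces are identified.

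Fix $\varepsilon>0$. For $K>0$, define
$$h_i(S)=\min_I\big(f_i(I)+K\,d(S,I)\big),\qquad \tilde f_i(S)=h_i(S)-h_i(\emptyset),$$
where $I$ ranges over the intervals. The function $\tilde f_i$ is $K$-Lipschitz. By uniform continuity, we can choose $K$ so large that $|\tilde f_i-f_i|\le\varepsilon$ on all intervals, for every $i$.

Take $m\ge n$, identify item $e$ with $[\frac{e-1}m,\frac em]$, and put $c_i(S)=\lfloor\frac mK\tilde f_i(S)\rfloor$. These costs have unit marginals. So there is a contiguous EF allocation with at most $n-1$ unallocated items. In it, every agent's envy under $\tilde f_i$ is at most $K/m$.

Extend the bundles to a partition of $[0,1]$ into intervals. Each bundle gains measure at most $(n-1)/m$. The envy under $f_i$ is now at most $2\varepsilon+(2n-1)K/m$, which is at most $3\varepsilon$ for large $m$. Letting $\varepsilon\to0$ and passing to a convergent subsequence with a fixed permutation gives an EF cut. ∎
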